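# Hardness of Approximation for Prize Collecting Steiner Problems with Small Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the prize collecting generalized Steiner forest problem we buy edges of a graph and pay a penalty for each given vertex set that is left disconnected. We ask how much hardness is created by letting one penalty depend on several vertices, and how this depends on the size of the sets.

Our main result is that for sets of size 2, the prize collecting Steiner forest problem, every approximation ratio below 16/15 is NP-hard, even in planar graphs of treewidth 3. The best earlier bound that we know of, for general graphs, is the 96/95 inherited from the Steiner tree problem.

Assuming the Unique Games Conjecture, the bound rises to 27/25, and further for larger sets. Under the same assumption, for sets of size at most $t$, no algorithm can approximate the edge weight arbitrarily well while losing a factor less than $t$ on the penalties. This factor is exact in graphs of bounded treewidth when each set consists of a common root and at most $t$ other vertices.

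Finally, assuming the conjecture and NP ⊄ BPP, the prize collecting Steiner tree problem has no 40/39-approximation. This holds even for the Steiner tree problem with unit weights.

**Keywords:** Hardness of approximation, prize collecting Steiner forest problem, Steiner tree problem, unique games.

## 1 Introduction

Approximation algorithms for prize collecting Steiner problems have been improved many times, but little is known about lower bounds. This paper gives explicit lower bounds for the problems treated by Gutner [12].

An instance $(G,T,w,p)$ of the prize collecting generalized Steiner forest (PCGSF) problem consists of a graph $G$ with positive edge weights $w$, and a collection $T$ of vertex sets of size at least 2 with positive penalties $p$. For a forest $F$, let $p(F)$ be the total penalty of the sets that do not lie in one component of $F$. We minimize the cost $w(F)+p(F)$. In the prize collecting Steiner forest (PCSF) problem all the sets are pairs. In the prize collecting Steiner tree (PCST) problem these pairs also share a root, so each penalty depends on a single vertex.

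Gutner's local ratio algorithm loses a factor of about 2 for PCST. It loses about 3 once a penalty may depend on two vertices, and larger sets cost it nothing more. We ask what the size of the sets does to the difficulty of the problem itself.

**Previous Results.** The ratio in [12] is $3-\frac4n$ for PCGSF on $n$ vertices. For PCST it is $2-\frac1{n-1}$, as in the work of Goemans and Williamson [10]. Ahmadi et al. later obtained ratio 2 for PCSF [1] and for a submodular model that contains PCGSF [3], and a ratio below 1.8 for PCST [2].

All these problems contain the Steiner tree problem, which Chlebík and Chlebíková proved NP-hard to approximate within any ratio below 96/95 [9]. We know of no larger bound for any of them, with or without the Unique Games Conjecture. The natural LP for PCSF has integrality gap at least 9/4 [16], but this limits only algorithms that are compared with that LP.

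The closest work is that of Bateni, Hajiaghayi, and Marx [7]. They proved that PCSF is APX-hard in series-parallel graphs, by a reduction from bounded-degree vertex cover. They also observed that this hardness comes from the interaction between the penalties of different vertices. Indeed, in graphs of bounded treewidth PCST can be solved exactly [8], and Steiner forest without penalties has an approximation scheme [6].

**Our Results.** We show that PCSF is NP-hard to approximate within any ratio below 16/15 in planar graphs of treewidth 3 (Theorem 1). The reduction rests on the fact that the stars of $K_4$ encode the solutions of a parity equation, while its triangles encode the non-solutions.

The other lower bounds assume the Unique Games Conjecture (UGC) of Khot [14]. A proof of the conjecture has been announced in [19], but we keep it as an explicit hypothesis. For sets of size at most $t$, in the same graphs, every ratio below

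$$\alpha_t=1+\frac{\frac{2^t-1}{3}-\frac1{2t+1}}{3\cdot 2^t-2}$$

is NP-hard (Theorem 2). Here $\alpha_2=27/25$, $\alpha_3=254/231$, and $\alpha_t\to10/9$.

We do not claim that these ratios are tight. The dependence on $t$ can be found exactly, however, when the edge weight has to be nearly optimal. For rooted sets with at most $t$ other vertices, in graphs of bounded treewidth, the best possible factor on the penalties is $t$ (Theorem 3). Gupta, Talwar, and Witmer proved a tight result of a similar flavor for sparsest cut [11].

The tool behind Theorem 2 also gives a lower bound of 40/39 for PCST, under randomized reductions (Theorem 4). This bound needs no penalties, so it applies to the Steiner tree and Steiner forest problems as well.

## 2 The Prize Collecting Steiner Forest Problem

It is convenient to work with an auxiliary problem in which the penalties are attached to sets of edges.

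**Definition 1.** *A **spanning instance of order** $t$ consists of a connected multigraph $H$ with a root $r$ and positive edge weights $c$, together with a list of **groups**. A group is a nonempty set of at most $t$ edges, and it has a positive penalty. A solution is a connected spanning subgraph $J$. Its cost is $c(J)$ plus the penalties of the groups not contained in $J$.*

**Definition 2.** *The **$N$-subdivision** of a spanning instance is the following PCGSF instance.*

- *Each edge $e$ becomes a path with $N$ interior vertices and $N+1$ edges of weight $c(e)/(N+1)$.*
- *For each vertex $v\ne r$ of $H$, the set $\{r,v\}$ has penalty $2c(H)$.*
- *A group of $j$ edges gives $N^j$ sets, one for each choice of an interior vertex on each of its paths. These sets share the penalty of the group equally. If $j=1$, we add $r$ to each of them.*

Equal sets are merged and their penalties are added. For order $t\ge2$ all sets have size at most $t$.

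**Definition 3.** *The edges of $K_4$ split into three perfect matchings, and the two edges of a matching are called **opposite**. A **transversal** consists of one edge from each matching.*

Four of the eight transversals are stars and four are triangles. Replacing one edge by its opposite turns a star into a triangle, and a triangle into a star.

**Lemma 1.** *Each solution of a spanning instance gives a forest in the $N$-subdivision with no larger weight and no larger penalty. Conversely, the optimum of the spanning instance exceeds that of the subdivision by at most $c(H)/(N+1)$. Both statements remain true if $r$ is added to every set.*

*Proof.* Given $J$, take a spanning tree of the union of the paths that replace its edges. This proves the first statement.

Let $F$ be optimal for the subdivision. A spanning tree of the whole graph costs at most $c(H)$, so $F$ connects every vertex of $H$ to $r$. Any other component of $F$ lies in the interior of one path, and therefore contains none of the sets. Thus a set is connected exactly when all its vertices are connected to $r$.

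Let $f_e$ be the fraction of the interior vertices of the path of $e$ that are connected to $r$. The weight of $F$ on this path is at least

$$\frac{c(e)f_eN}{N+1}\ge c(e)f_e-\frac{c(e)}{N+1}.$$

Put each $e$ into $J$ independently with probability $f_e$. Then $J$ contains every edge whose whole path is in $F$, so it is connected and spanning. A group $g$ lies in $J$ with probability $\prod_{e\in g}f_e$, which is the fraction of its sets that $F$ connects. Hence the expected cost of $J$ exceeds the cost of $F$ by at most $c(H)/(N+1)$. □

Now take a system of $m$ linear equations modulo 2, each with three distinct variables. We build a spanning instance of order 2 from pieces that share only the root $r$.

- Each equation gets a copy of $K_4$ that contains $r$, with unit weights. The three matchings correspond to the three variables, and the two edges for a variable $x$ are labelled $(x,0)$ and $(x,1)$. We choose the labels so that the star at $r$ is a satisfying assignment. The stars are then exactly the satisfying assignments.
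- Each variable $x$ with $d_x$ occurrences gets a vertex joined to $r$ by two parallel *variable edges*. They have weight $d_x/2$ and labels $(x,0)$ and $(x,1)$.
- Each edge of each $K_4$ forms a group of penalty 1 with the variable edge that has the same label.

**Lemma 2.** *The optimum of this instance is $\frac{15}2m+v$, where $v$ is the least number of equations violated by an assignment.*

*Proof.* A subgraph $J$ is a solution exactly when it spans and connects every piece. Call a variable *doubled* if both its edges are in $J$. Call an edge of $J$ in a $K_4$ *unmatched* if the variable edge with its label is not in $J$.

Charge to each equation its edges in $J$, the penalties paid for its six groups, and $1/2$ for each edge of $J$ belonging to one of its three variables. These charges add up to the cost of $J$. A matched edge costs 1 and saves a penalty of 1, so the charge of an equation is

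$$\tfrac{15}2+\tfrac12\,(\text{number of its doubled variables})+(\text{number of its unmatched edges}).\tag{1}$$

Given an assignment, take all the edges whose labels agree with it. A satisfied equation receives a star. A violated equation receives a triangle, to which we add one more edge. An optimal assignment thus gives cost $\frac{15}2m+v$.

Conversely, given $J$, set each doubled variable independently at random, and set every other variable according to its edge in $J$. An equation with a doubled variable is violated with probability $1/2$. If an equation without doubled variables is violated, then its matched edges lie in a triangle, so $J$ needs an unmatched edge to reach the fourth vertex. In every case (1) is at least $\frac{15}2$ plus the probability that the equation is violated. Summing over the equations completes the proof. □

**Theorem 1.** *It is NP-hard to approximate the PCSF problem within any ratio below $16/15$, even in planar graphs of treewidth 3.*

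*Proof.* Håstad [13] proved that for every $\eta>0$ it is NP-hard to distinguish systems with $v\le\eta m$ from systems with $v\ge(\frac12-\eta)m$. Our instance has $c(H)=9m$. Take its $N$-subdivision with $N\ge9/\eta$. By Lemmas 1 and 2, the optimum is at most $(\frac{15}2+\eta)m$ in the first case and at least $(8-2\eta)m$ in the second. Every block of the graph is a cycle or a subdivided $K_4$, so the graph is planar and has treewidth 3. □

## 3 The Prize Collecting Generalized Steiner Forest Problem

The variable edges add to the cost of every solution, which weakens the ratio. Under the UGC we can dispense with them and tie the copies of $K_4$ directly to each other.

**Definition 4.** *A **unique game** with alphabet $[L]$ is a bipartite multigraph with sides $A$ and $B$, and a permutation $\pi_e$ of $[L]$ for each edge $e$. A labelling $\ell:A\cup B\to[L]$ satisfies $e=(a,b)$ if $\pi_e(\ell(b))=\ell(a)$. The **value** of the game is the largest fraction of edges satisfied by a labelling.*

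The UGC states that for every $\xi\in(0,\frac12)$ there is an $L$ for which it is NP-hard to distinguish value at least $1-\xi$ from value at most $\xi$. We call these the *yes case* and the *no case*. A random $a\in A$ is always drawn with probability proportional to its degree.

Give $\{0,1\}^L$ the product measure in which each bit has mean $\rho\in(0,1)$. For $f:\{0,1\}^L\to[0,1]$, let

$$I_i^d(f)=\sum_{S\ni i,\ |S|\le d}\hat f(S)^2$$

be the low-degree influence of coordinate $i$. It is convex in $f$ and at most 1, and its sum over $i$ is at most $d$. We use the following theorem of Mossel [18], which is also stated in [5].

*Let $\mu$ be a distribution on $\{0,1\}^k$ with full support, whose bits are pairwise independent and have mean $\rho$. For every $\eta>0$ there are $d$ and $\kappa>0$, independent of $L$, with the following property. Draw $y_1,\dots,y_k\in\{0,1\}^L$ so that their $L$ columns are independent with law $\mu$. If $g_1,\dots,g_k:\{0,1\}^L\to[0,1]$ satisfy $I_i^d(g_j)<\kappa$ for all $i$ and $j$, then $|\mathbb E\prod_jg_j(y_j)-\prod_j\mathbb Eg_j|\le\eta$.*

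The next lemma is the reduction of Austrin and Mossel [5], with the influence decoding of [15]. We include a proof because we need it for arbitrary functions. We write $\nu(f)$ for the mean of $f$ under a distribution $\nu$.

**Lemma 3.** *Let $\mu$ be a rational distribution on $\{0,1\}^k$ whose bits are pairwise independent and have mean $\rho\in(0,1)$. Let $\eta>0$, and let $\xi$ be small enough in terms of $\mu$ and $\eta$. From a unique game with a fixed alphabet one can construct, in polynomial time, a set $X$ with an involution $x\mapsto\bar x$, and the distribution of a random tuple $(a,x_1,\dots,x_k)\in A\times X^k$, such that the following hold.*

1. *Given $a$, all the $x_j$ have the same law $\nu_a$. If $\rho=\frac12$, this law is invariant under the involution.*
2. *In the yes case there is a map $\sigma:X\to\{0,1\}$ with $\sigma(\bar x)=1-\sigma(x)$, for which the law of $(\sigma(x_1),\dots,\sigma(x_k))$ is within total variation distance $\eta$ of $\mu$.*
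3. *In the no case, all $f_1,\dots,f_k:X\to[0,1]$ satisfy*
$$\Big|\mathbb E\prod_jf_j(x_j)-\mathbb E_a\prod_j\nu_a(f_j)\Big|\le\eta.$$

*Proof.* Let $\mu'$ be the mixture of $\mu$, with weight $1-\eta/2$, and the product distribution of mean $\rho$. Mossel's theorem applies to $\mu'$. Let $d$ and $\kappa$ be its constants for the error $\eta/2$.

Put $X=B\times\{0,1\}^L$, and let the involution complement the string. Draw $a$, then $k$ independent edges $e_j=(a,b_j)$ at $a$, and strings $y_1,\dots,y_k$ whose columns are independent with law $\mu'$. Set $x_j=(b_j,y_j\circ\pi_{e_j})$. Property 1 is immediate.

In the yes case, let $\ell$ be a best labelling and put $\sigma(b,z)=z_{\ell(b)}$. With probability at least $1-k\xi$ all the $e_j$ are satisfied, and then the bits $\sigma(x_j)$ form column $\ell(a)$. This gives property 2 when $k\xi\le\eta/2$.

For property 3, define $g_{a,j}(y)=\mathbb E_{e=(a,b)}f_j(b,y\circ\pi_e)$. Its mean is $\nu_a(f_j)$. Given $a$, the expectation of $\prod_jf_j(x_j)$ equals that of $\prod_jg_{a,j}(y_j)$. Call $a$ *bad* if $I_i^d(g_{a,j})\ge\kappa$ for some $i$ and $j$. It suffices to show that $a$ is bad with probability at most $\eta/2$.

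Label each bad $a$ with such an $i$. By convexity, at least a $\kappa/2$ fraction of the edges $e=(a,b)$ satisfy $I^d_{\pi_e^{-1}(i)}(f_j(b,\cdot))\ge\kappa/2$. For each $b$, at most $2kd/\kappa$ coordinates have influence at least $\kappa/2$ in one of the functions $f_j(b,\cdot)$. Label $b$ with a random one of them, if there is one. The expected fraction of satisfied edges is at least $\Pr[a\text{ is bad}]\cdot\kappa^2/(4kd)$. This is at most $\xi$, so the claim holds when $\xi$ is small. □

Fix $t\ge2$ and put $\lambda=2^{t-1}/(2^t-1)$. Apply Lemma 3 with $k=3$ and with $\mu$ uniform on the four strings of even weight, and let $\nu=\mathbb E_a\nu_a$. We build a spanning instance of order $t$.

- Each triple $(x_1,x_2,x_3)$ of probability $\omega>0$ gets a copy of $K_4$ with edge weights $\omega/6$. The copies share only $r$. The triangle that avoids $r$ is labelled $x_1,x_2,x_3$, and the opposite edges are labelled $\bar x_1,\bar x_2,\bar x_3$. By property 1, the edges labelled $x$ have total weight $\nu(x)$.
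- Draw $x$ from $\nu$, and then draw $t$ independent edges labelled $x$ with probabilities proportional to their weights. Each outcome defines a group, whose penalty is $\lambda$ times its probability.

Given a solution $J$, let $q(x)$ be the fraction, by weight, of the edges labelled $x$ that lie in $J$. The cost of $J$ is

$$\lambda+\nu(q-\lambda q^t).\tag{2}$$

The next three lemmas bound this cost in the two cases.

**Lemma 4.** *In the yes case some solution costs at most $\frac{1+\lambda}2+\eta$.*

*Proof.* Take all the edges whose label $x$ has $\sigma(x)=1$. They have weight $1/2$ and leave a penalty of $\lambda/2$. They form a star in every copy for which $\sigma(x_1)+\sigma(x_2)+\sigma(x_3)$ is even. The remaining copies have total weight at most $\eta$, and we add all their edges. □

**Lemma 5.** *Let $Q(y)=\min\{2y^2,\frac12\}$. In the no case, every solution and every $s\in[0,\frac12]$ satisfy*
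$$\nu(\min\{q,s\})\ge\int_0^1\min\{Q(y),s\}\,dy-3\eta.$$

*Proof.* For a set $Z$ of edges of $K_4$, let $D(Z)$ be the number of components of $K_4-Z$ minus one. We have

$$D(Z)=\#\{\text{stars in }Z\}+\#\{\text{4-cycles in }Z\}-\tbinom{|Z|}5+2\tbinom{|Z|}6,\tag{3}$$

where a star has three edges. Indeed, for $|Z|\le3$ both sides equal 1 if $Z$ is a star and 0 otherwise. Four edges either form a 4-cycle or contain exactly one star. For five and six edges the right side is $2+1-1=2$ and $4+3-6+2=3$.

Let $f$ be the indicator of $\{x:q(x)\le s\}$. In each copy, let $Z$ be the set of edges whose labels have $f=1$. The solution connects the copy, so it contains at least $D(Z)$ edges of $Z$. Hence $\nu(qf)\ge\mathbb ED(Z)/6$.

Put $f'(x)=f(x)f(\bar x)$, $u_a=\nu_a(f)$ and $z_a=\nu_a(f')$. A star is a transversal, a 4-cycle is the union of two matchings, and five edges are two matchings and one more edge. Applying properties 1 and 3 to each term of (3) gives

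$$\mathbb ED(Z)\ge\mathbb E_a\big[4u_a^3+3z_a^2-6z_a^2u_a+2z_a^3\big]-15\eta.$$

The minimum of $z^2(3-6u+2z)$ over $z\ge0$ is $-\max\{2u-1,0\}^3$. The bracket is therefore at least $\Phi(u_a)$, where $\Phi(u)=4u^3-\max\{2u-1,0\}^3$. Now $\Phi'(u)/6$ equals $2u^2$ for $u\le\frac12$ and $1-2(1-u)^2$ for $u\ge\frac12$, so it is at least $Q(u)$. Consequently

$$\nu(\min\{q,s\})=\nu(qf)+s\,\nu(1-f)\ge\mathbb E_a\Big[\int_0^{u_a}Q(y)\,dy+\int_{u_a}^1s\,dy\Big]-3\eta,$$

and the lemma follows. □

**Lemma 6.** *In the no case every solution costs at least*
$$\frac{1+\lambda}2+\frac1{12}-\frac1{4(2^t-1)(2t+1)}-3\eta.$$

*Proof.* The concave function $y-\lambda y^t$ increases on $[0,\frac12]$, and it equals $1-\lambda$ at both $y=\frac12$ and $y=1$. Let $\psi$ agree with it on $[0,\frac12]$ and equal $1-\lambda$ on $[\frac12,1]$. Then $\psi(y)\le y-\lambda y^t$ on $[0,1]$.

The derivative of $\psi$ decreases from 1 to 0. So there is a random $s\in[0,\frac12]$ with $\Pr[s>y]=\psi'(y)$ for almost all $y$, and then $\psi(y)=\mathbb E_s\min\{y,s\}$. Averaging Lemma 5 over $s$ gives

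$$\nu(\psi(q))+3\eta\ge\int_0^1\psi(Q(y))\,dy=\frac{1-\lambda}2+\frac1{12}-\frac{\lambda}{2^{t+1}(2t+1)}.$$

Substituting into (2) proves the lemma. □

**Theorem 2.** *Assume the UGC, and let $t\ge2$. It is NP-hard to approximate the PCGSF problem with sets of size at most $t$ within any ratio below $\alpha_t$, even in planar graphs of treewidth 3. In particular, this holds for the PCSF problem and any ratio below $27/25$.*

*Proof.* As $\eta\to0$, the quotient of the bounds in Lemmas 6 and 4 tends to $\alpha_t$. The instance has polynomial size and $c(H)=1$, so Lemma 1 with a large constant $N$ completes the proof. □

We now separate the two parts of the cost. Call a forest $F$ a *$(\beta,\gamma)$-approximation* if $w(F)+p(F)\le\beta w(F^*)+\gamma p(F^*)$ for every forest $F^*$. Call an instance *$t$-rooted* if every set consists of a common root and at most $t$ other vertices.

**Theorem 3.** *Let $t\ge2$.*

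1. *For $t$-rooted instances of bounded treewidth, a $(1,t)$-approximation can be found in polynomial time.*
2. *Assume the UGC, and let $1\le\gamma<t$. There is a $\delta>0$ for which finding a $(1+\delta,\gamma)$-approximation is NP-hard in outerplanar graphs. This holds both for $t$-rooted instances and for instances with sets of size at most $t$.*

*Proof.* For the first part, give each non-root vertex the sum of the penalties of the sets that contain it. In the resulting PCST instance, the root component of any forest $F$ pays a penalty between $p(F)$ and $t\,p(F)$. An optimal PCST solution is therefore a $(1,t)$-approximation. It can be computed in polynomial time when the treewidth is bounded [8].

For the second part, choose $\xi$ so that $\gamma/t+(\gamma+t+2)\xi<1$, and take a unique game with the corresponding alphabet $[L]$. We build a spanning instance of order $t$.

- Each $b\in B$ gets a cycle through $r$ whose $L$ edges are labelled by $[L]$. The cycles share only $r$. Each edge of this cycle has weight $\omega_b$, the fraction of the game's edges that meet $b$.
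- Draw $a$ and $t$ independent edges $e_j=(a,b_j)$. For each outcome and each $i\in[L]$, form the group that contains edge $\pi_{e_j}^{-1}(i)$ of the cycle of $b_j$ for every $j$. Its penalty is the probability of the outcome divided by $t$.

A solution omits at most one edge from each cycle. Let $B'$ be the set of those $b$ whose cycle loses an edge, let $\ell(b)$ be the label of that edge, and put $z=\sum_{b\in B'}\omega_b$. The weight of the solution is $L-z$, and its penalty is

$$\tfrac1t\,\mathbb E\,\big|\{\pi_{e_j}(\ell(b_j)):b_j\in B'\}\big|.\tag{4}$$

In the yes case take $B'=B$ and a best labelling. The weight is $L-1$. The set in (4) has at most one element more than the number of unsatisfied $e_j$, so the penalty is at most $1/t+\xi$.

In the no case, extend $\ell$ arbitrarily to $B$. For $j\ne j'$ we have $\pi_{e_j}(\ell(b_j))=\pi_{e_{j'}}(\ell(b_{j'}))$ with probability at most $\xi$. Indeed, this probability is the expected value of the labelling that gives each $a$ the label suggested by a random edge at $a$. Thus (4) is at least $\frac1t\big(tz-\binom t2\xi\big)$, and every solution costs at least $L-t\xi$.

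Apply Lemma 1 with $N\ge L/\xi$, with or without adding $r$ to every set, and put $\delta=\xi/L$. The graph is outerplanar. In the yes case a $(1+\delta,\gamma)$-approximation costs at most $L-1+\gamma/t+(\gamma+1)\xi$. In the no case every forest costs at least $L-(t+1)\xi$, which is larger by the choice of $\xi$. □

## 4 The Prize Collecting Steiner Tree Problem

When each penalty depends on one vertex, the graphs above become easy, so the hardness has to be placed in the graph itself. We combine Lemma 3 with the classical reduction from set cover to Steiner tree. That reduction preserves a gap only when the covering sets are small, so we first split them at random. Random degree reduction has been used for other problems in [20,4,17].

Let $\mu$ be the distribution on $\{0,1\}^{12}$ that gives the all-ones string with probability $1/121$, and otherwise a uniformly random string of weight one. Each bit has mean $1/11$, and any two bits are both 1 with probability $1/121$. So the bits are pairwise independent, and they are never all zero.

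Apply Lemma 3 to $\mu$ with a sufficiently small error, and round the probabilities of the tuples $(x_1,\dots,x_{12})$ to multiples of a small inverse polynomial. For any given $\eta>0$, this produces a list of $m$ tuples with the two properties below. Here $\nu$ denotes the law of a random entry of the list.

- In the yes case, some subset of $X$ of $\nu$-measure at most $\frac1{11}+\eta$ meets all but $\eta m$ of the tuples.
- In the no case, for every $f:X\to[0,1]$, the average of $\prod_jf(x_j)$ over the list is at least $\nu(f)^{12}-\eta$. This follows from property 3 and Jensen's inequality.

Each tuple has twelve *slots*, one for each entry. Discard the elements of $X$ that fill no slot. By repeating the whole list, we may assume that each $x$ fills $18n_x$ slots, where the integer $n_x$ exceeds any prescribed constant. Put $n=\sum_xn_x$, so that $m=\frac32n$ and $\nu(x)=n_x/n$.

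Independently for each $x$, partition its slots uniformly at random into $n_x$ numbered *blocks* of size 18. A *cover* is a set of blocks that contains a slot of every tuple.

The graph has a root $r$, a vertex for each block, and a terminal for each tuple. A block is adjacent to $r$ and to the tuples whose slots it contains, and all weights are 1. A tree on $r$, all the terminals and $j$ blocks has $m+j$ edges, and such a tree exists exactly when the $j$ blocks form a cover. So the optimal Steiner tree has weight $m$ plus the size of a smallest cover.

**Lemma 7.** *In the yes case there is a cover of size at most $(\frac1{11}+3\eta)n$.*

*Proof.* Take all the blocks of the elements in the given subset, and one more block for each tuple that the subset misses. □

**Lemma 8.** *If $\eta$ is small enough and all the $n_x$ are large enough, then in the no case a cover of size at most $0.132n$ exists with probability at most $e^{-0.005n}$.*

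*Proof.* Let $h$ be the binary entropy and $K(\tau,\theta)=\tau\ln\frac\tau\theta+(1-\tau)\ln\frac{1-\tau}{1-\theta}$, both with natural logarithms. Fix the fraction $\tau_x$ of the blocks of each $x$ that are to be chosen, with $\nu(\tau)\le0.132$. There are at most $\exp(n\,\nu(h(\tau)))$ ways to choose the numbers of these blocks.

For a fixed choice, the chosen slots of $x$ form a uniformly random set of size $18n_x\tau_x$, independently for different $x$. We compare this with marking each slot of $x$ independently with probability

$$\theta_x=\tau_x-\tfrac13\tau_x(1-\tau_x).$$

The marked slots have the same law as the chosen slots once we condition on their number being $18n_x\tau_x$ for every $x$. By the standard estimate for binomial probabilities, this event has probability at least

$$\prod_x\frac{\exp(-18n_xK(\tau_x,\theta_x))}{18n_x+1}.\tag{5}$$

Without the conditioning, the tuples receive marks independently. We use the inequality of arithmetic and geometric means, and the no case with $f=1-\theta$. The probability that every tuple receives a mark is then at most

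$$\big(1-(1-\nu(\theta))^{12}+\eta\big)^{3n/2}.\tag{6}$$

We first bound the exponent in (5). Omit the index $x$, suppose that $0<\tau<1$, and put $y=(1-\tau)/3$, so that $\theta=\tau(1-y)$. Then

$$K(\tau,\theta)=\int_\theta^\tau\frac{\tau-s}{s(1-s)}\,ds\le\frac{\tau}{1-\tau}\big(-\ln(1-y)-y\big)\le\Big(\ln\frac32-\frac13\Big)\tau(1-\tau).$$

The last step holds because $(-\ln(1-y)-y)/y^2$ increases and $y\le\frac13$. The final bound also holds for $\tau\in\{0,1\}$, where $K=0$.

Next we bound (6). The function $\varphi(s)=\frac32\ln(1-(1-s)^{12})$ is concave, with $\varphi(0.0925)<-0.5609$ and $8.99<\varphi'(0.0925)<9$. Its tangent at this point gives $\varphi(s)\le9s-1.392$ on $(0,1]$. For small $\eta$, the quantity (6) is therefore at most $\exp(n(9\nu(\theta)-1.39))$.

Multiply (6) by the number of choices and divide by (5). Since $9-18\ln\frac32>1.7$, a cover with the fractions $\tau$ exists with probability at most

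$$\exp\big(n(\nu(\Gamma(\tau))-1.39)\big)\prod_x(18n_x+1),\qquad\text{where }\Gamma(s)=h(s)+9s-1.7s(1-s).$$

The function $\Gamma$ is concave, because $h''\le-4$, and it increases on $[0,\frac12]$. Hence

$$\nu(\Gamma(\tau))\le\Gamma(0.132)<0.3902+1.188-0.1947<1.384.$$

Finally, there are at most $\prod_x(n_x+1)$ vectors $\tau$. When all the $n_x$ are large, $\prod_x(n_x+1)(18n_x+1)\le e^{0.001n}$, and the lemma follows. □

**Theorem 4.** *Assume the UGC and NP ⊄ BPP. Then the PCST problem has no polynomial time $40/39$-approximation algorithm. This holds even for the Steiner tree problem with unit weights and no two adjacent non-terminals.*

*Proof.* By Lemma 7, in the yes case the optimal tree has weight at most $(\frac{35}{22}+3\eta)n$. By Lemma 8, in the no case its weight exceeds $1.632n$ with high probability. Since $1.632\cdot\frac{22}{35}>1.0258>\frac{40}{39}$, for small $\eta$ a $40/39$-approximation would distinguish the two cases with high probability.

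To obtain a PCST instance, give every terminal penalty 2. Each terminal is at distance 2 from $r$, so the optimum does not change. □

## 5 Concluding Remarks

- Theorem 1 needs only P ≠ NP. Theorem 2 uses the UGC to make the three labels of a gadget behave independently in the no case. It would be interesting to reach 27/25 by an equally elementary reduction.
- The reduction in Theorem 4 is randomized, and its analysis is a first moment bound. A sharper count may improve the constant, and a deterministic way to form the blocks would remove the assumption on BPP.
- The threshold of approximation for PCSF remains open. Under the UGC and P ≠ NP it lies between 27/25 and 2. Theorem 3 shows that every increase in the size of rooted sets matters when the edge weight has to be nearly optimal. We do not know whether the same is true of the ordinary approximation ratio.
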